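\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{cite,amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\SoC}{\mathrm{SoC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\LAS}{\mathrm{LAS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PE}{\widetilde{\mathbb{E}}}
\allowdisplaybreaks

\begin{document}

\title{\LARGE\bf The Goal-Settlement Formulation of Anonymous Multi-Agent Path Finding Has Integrality Gap $(H+1)/2$ at Every Lasserre Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimizing sum-of-costs (SoC) in goal-staying Anonymous Multi-Agent Path Finding (AMAPF) was recently proved NP-hard. Its natural formulation, a time-expanded flow with goal-settlement variables, was shown to have integrality gap at least $7/6$. We determine the worst-case gap and show that lift-and-project does not reduce it. For any feasible horizon $H$, one minimum-cost flow gives a solution within a factor $(H+1)/2$ of the linear relaxation. For every $H\ge2$ and every $r$, we construct instances on which level $r$ of the Lasserre hierarchy has a gap arbitrarily close to $(H+1)/2$. For fixed $H$ and fixed accuracy, instances with $N$ agents withstand $\Omega(N^{1/7})$ levels. Finally, if the input may reserve vertex--time pairs, then $(H+1)/2$ is also the exact NP-hardness threshold for approximating SoC under any fixed makespan bound $H\ge2$.
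\end{abstract}

\section{Introduction}

In Anonymous Multi-Agent Path Finding (AMAPF), interchangeable agents move on a graph, without colliding, until they cover a given set of goals~\cite{Stern}. Since no agent has an identity, a solution is a single-commodity flow in a time-expanded network. Makespan and total distance can therefore be minimized in polynomial time~\cite{YuLaValle}.

Sum-of-costs (SoC) does not fit this picture when agents stay at their goals. Ma~\cite{Ma} recently proved the problem NP-hard. The same paper models it by adding \emph{goal-settlement} variables to the flow, and gives an instance with horizon $2$ on which the linear programming (LP) relaxation has gap $7/6$.

Such a small gap leaves hope that the formulation is nearly exact, or becomes so after routine strengthening. The standard systematic way to strengthen a $0/1$ program is lift-and-project. The Lasserre, or sum-of-squares, hierarchy is the strongest of the usual schemes~\cite{Lasserre,Laurent}. \emph{How large can the gap of the goal-settlement formulation be, and how much of it can lift-and-project remove?}

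We show that, for every horizon $H\ge2$,
\begin{center}
\fbox{\emph{\textbf{the worst-case gap is $(H+1)/2$ at every level.}}}
\end{center}
The gap arises at a bottleneck shared by $H$ queues. A solution must serve the queues one after another, whereas the LP serves all of them at rate $1/H$. To hide this from the hierarchy, we embed the queues in an instance with a family of expensive solutions indexed by an integer $F\ge1$. The cheap fractional solution is the missing member $F=1/H$, and low-degree reasoning cannot rule it out.

We prove three results, summarized in Table~\ref{tab:results}:
\begin{enumerate}
\item for any feasible horizon $H$, one minimum-cost flow yields a solution whose SoC is at most $(H+1)/2$ times the LP value;
\item as our main result, level $r$ of the Lasserre hierarchy comes arbitrarily close to this gap on instances of size polynomial in $H$, $r$, and the inverse accuracy, even though horizon $H$ contains a minimum-SoC solution; and
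\item if vertex--time pairs may be reserved and the makespan is bounded by a fixed $H\ge2$, no polynomial-time algorithm achieves a constant factor below $(H+1)/2$ unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}

\begin{table}[t]
\centering\scriptsize
\caption{Bounds for goal-staying AMAPF-SoC. Gaps are suprema for the goal-settlement formulation.}
\label{tab:results}
\begin{tabular}{p{3.7cm}p{2.5cm}l}
\hline
\textbf{Setting} & \textbf{Result} & \textbf{Source}\\
\hline
Exact optimization & NP-hard & \cite{Ma}\\
LP, $H=2$ & gap $\ge7/6$ & \cite{Ma}\\
\hline
LP, fixed $H\ge2$ & gap $=(H+1)/2$ & this work\\
Any fixed level, fixed $H\ge2$ & gap $=(H+1)/2$ & this work\\
Level $\Omega(N^{1/16})$, growing $H$ & gap $\Omega(N^{1/16})$ & this work\\
Approximation with reservations, fixed makespan bound $H\ge2$ & NP-hardness threshold $(H+1)/2$ & this work\\
\hline
\end{tabular}
\end{table}

\section{Related Work: Flows and Hierarchies}

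Time-expanded flows for AMAPF go back to Yu and LaValle~\cite{YuLaValle}. Ma and Koenig~\cite{MaKoenig} use them to plan for one team under space--time constraints imposed by a conflict-based search, which motivates our reservations. Khan and Durham~\cite{Khan} study integral LPs for time-dependent costs that add up over timesteps. Our upper bound compares one such cost with SoC, which is not additive in this sense. On trees, Calvi et al.~\cite{Calvi} give an AMAPF algorithm and show that it can be suboptimal for SoC. The closest work is~\cite{Ma}, from which we take the formulation and the use of vertices that are both starts and goals. We know of no earlier hierarchy lower bound for this formulation.

Our main proof builds on three known ideas. Evaluating a symmetric family of distributions at a fractional parameter originates in Grigoriev's knapsack lower bound~\cite{Grigoriev} and was made into a general method by Potechin~\cite{Potechin}. The reduction to almost symmetric polynomials appears in~\cite{Raymond,Potechin}. Placing small masses on evenly spaced large integers to absorb a negative term is used for Min-Knapsack by Kurpisz, Lepp\"anen, and Mastrolilli~\cite{KLM}. What we add is an AMAPF instance to which these ideas apply, and a locality argument showing that low-degree polynomials cannot detect how its routes are joined. Related Sherali--Adams gaps are known for capacitated facility location~\cite{KM}.

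Our hardness proof uses a multi-prover form of Label Cover in the spirit of Feige~\cite{Feige}. Label Cover has been applied before to flows with fixed costs~\cite{CCKK}.

\section{Problem Formulation}

We use the model of~\cite{Ma}. An instance consists of an undirected graph $G=(V,E)$ and sets $S,D\subseteq V$ of $N$ starts and $N$ goals. \emph{Step} $t$ leads from time $t-1$ to time $t$, and in it every agent waits or crosses an edge. Two agents may neither share a vertex nor swap along an edge. Following another agent is allowed, and so is rotation along a cycle of length at least three. In a \emph{solution}, the agents begin on $S$ and eventually rest on $D$.

The \emph{settlement time} $T_g$ of a goal $g$ is the first time from which one agent stays on $g$ forever. Then $\SoC=\sum_gT_g$, and the makespan is $\max_gT_g$. An \emph{$H$-solution} has makespan at most $H$. We write $\OPT$ for the least SoC over solutions of any makespan.

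A \emph{gate} is a vertex of $S\cap D$. To \emph{shift} along a path is to advance, in one step, the agents on all its vertices but the last.

The formulation IP-SoC of~\cite{Ma} has binary variables $x_{uv}^t$ for $0\le t<H$, where $\{u,v\}\in E$ or $u=v$, and $y_g^t$ for $g\in D$ and $0\le t\le H$. It minimizes $\sum_g\sum_{t<H}(1-y_g^t)$ subject to
\begin{gather}
\textstyle\sum_v x_{uv}^0=\mathbf 1[u\in S],\qquad \sum_u x_{ug}^{H-1}=1,\label{eq:ends}\\
\textstyle\sum_u x_{uv}^{t-1}=\sum_w x_{vw}^{t}\qquad(0<t<H),\label{eq:cons}\\
\textstyle\sum_u x_{uv}^{t-1}\le1\qquad(0<t\le H),\label{eq:vertex}\\
x_{uv}^t+x_{vu}^t\le1\qquad(\{u,v\}\in E),\label{eq:edge}\\
y_g^H=1,\qquad y_g^t\le x_{gg}^t,\qquad y_g^t\le y_g^{t+1},\label{eq:settle}\\
y_g^t\ge x_{gg}^t+y_g^{t+1}-1.\label{eq:settle2}
\end{gather}
Its feasible points are the $H$-solutions, with $y_g^t=\mathbf 1[T_g\le t]$, and its objective is $\SoC$. Let $\IP_H$ be its optimum, and let $\LP_H$ be the optimum with variables in $[0,1]$.

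A feasible point of \emph{Lasserre level $r$} is a linear functional $\PE$ on polynomials of degree at most $2r+2$ in $(x,y)$, taken modulo $z^2=z$ for every variable $z$. It must satisfy $\PE[1]=1$ and
\begin{align}
\PE[p^2]&\ge0&&\text{if }\deg p\le r+1,\label{eq:psd}\\
\PE[hp^2]&\ge0&&\text{if }\deg p\le r,\label{eq:loc}
\end{align}
for every LP constraint $h\ge0$, where an equation counts as two inequalities. Let $\LAS_H^r$ be the least value of $\PE[\SoC]$. Then $\LP_H\le\LAS_H^r\le\IP_H$. This relaxation is at least as tight as $r$ rounds of the Sherali--Adams or Lov\'asz--Schrijver procedure~\cite{Laurent}. The \emph{gap} of a relaxation is $\IP_H$ divided by its value.

A \emph{reservation} $(v,t)$, with $0<t<H$, forbids occupying $v$ at time $t$. It changes the corresponding right-hand side of~\eqref{eq:vertex} to $0$. Instances have no reservations unless we say so.

\section{Flow Rounding and an Upper Bound on the Gap}

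\begin{theorem}\label{thm:upper}
Suppose that an instance, possibly with reservations, has an $H$-solution. One minimum-cost flow computation finds an $H$-solution with $\SoC\le\frac{H+1}{2}\LP_H$.
\end{theorem}

\begin{proof}
Consider the linear cost
\[
\Phi(x)=\sum_{g\in D}\sum_{t=0}^{H-1}(t+1)(1-x_{gg}^t).
\]
Constraints \eqref{eq:ends}--\eqref{eq:vertex} describe a flow with integral node capacities, so we can compute an integral minimizer $x^*$ of $\Phi$ under them. Replace every swap by two waits. This preserves all occupancies, does not increase $\Phi$, and gives an $H$-solution. In it, $T_g$ is the largest $t+1$ with $x_{gg}^t=0$, or $0$ if there is none. Hence $\SoC\le\Phi(x^*)$.

Let $(x,y)$ be optimal for the LP. By~\eqref{eq:settle}, we have $1-x_{gg}^t\le1-y_g^t$, and the right-hand side is nonincreasing in $t$. Chebyshev's sum inequality gives
\[
\sum_{t=0}^{H-1}(t+1)(1-y_g^t)\le\frac{H+1}{2}\sum_{t=0}^{H-1}(1-y_g^t).
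\]
Summing over $g$ yields $\Phi(x^*)\le\Phi(x)\le\frac{H+1}2\LP_H$.
\end{proof}

To see where the factor comes from, picture $H$ long rows of gates that lead to one bottleneck, each with a surplus agent behind it. Serving the rows in turn costs $(H+1)/2$ per gate on average. Moving $1/H$ of a unit along every row in every step costs the LP only $1$ per gate. The next section turns this picture into a lower bound for the whole hierarchy.

\section{Integrality Gap of the Lasserre Hierarchy}

\begin{theorem}\label{thm:main}
Let $H\ge2$, $r\ge1$, and $1/\varepsilon\ge1$ be integers. There is an AMAPF instance on a connected graph with $O(H^9r^7/\varepsilon^2)$ vertices such that $\IP_H=\OPT$ and, for every horizon $H'\ge H$,
\[
\frac{\OPT}{\LAS_{H'}^r}\ \ge\ \frac{H+1}{2(1+\varepsilon)}.
\]
\end{theorem}

By Theorems~\ref{thm:upper} and~\ref{thm:main}, the supremum of the gap at horizon $H$ is exactly $(H+1)/2$, for the LP and for each level. Since $N\le|V|$, fixing $H$ and $\varepsilon$ gives $r=\Omega(N^{1/7})$. Taking $H=r$ and $\varepsilon=1$ gives gap $\Omega(N^{1/16})$ at level $\Omega(N^{1/16})$.

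\subsection{Construction}

Set $k=r+1$ and
\begin{align*}
\Delta&=2k(2k+1),& L&=8\Delta H/\varepsilon,& \Lambda&=2LH^2,\\
J&=4k^2,& m&=384JH^4/\varepsilon,& R&=8kHJm.
\end{align*}
Every vertex below is a gate unless stated otherwise. Indices $i$ and $t$ range over $1,\dots,H$.

\paragraph{Sources and drain}
The \emph{sources} $s_1,\dots,s_H$ are starts but not goals. The \emph{drain} is a path $d_1,\dots,d_H$ of goals that are not starts.

\paragraph{Links}
There are $2H$ \emph{links} $A_1,\dots,A_H,B_1,\dots,B_H$. Each has $\Delta$ layers of $R$ vertices, and consecutive layers are completely joined. A \emph{strand} is a path through a link with one vertex per layer. Join $s_i$ to the entire first layer of $B_i$, and join $d_1$ to the entire last layer of every $A_t$.

\paragraph{Conveyors}
A \emph{conveyor} is a path of $L$ vertices together with $H$ numbered \emph{feeders}, each adjacent to the first vertex of the path. For each $i$ there is a group of $R$ conveyors. Their feeders are completely joined to the last layer of $B_i$. The last vertex of every conveyor is joined to the entire first layer of every $A_t$.

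\paragraph{Return paths}
For each $t$ there is a group of $R$ \emph{return paths} with $2\Lambda+1$ vertices each. One end of each is joined to the entire last layer of $A_t$, and the other to the entire first layer of $B_t$. For $t<H$, the middle vertex is a \emph{bay}, which is neither a start nor a goal. For $t=H$, it is a gate.

Figure~\ref{fig:construction} shows the connections. The graph is connected, $|S|=|D|$, and $|V|=O(HR\Lambda)=O(H^9r^7/\varepsilon^2)$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[font=\scriptsize,>=stealth,
 box/.style={draw,rounded corners=2pt,minimum height=5mm,align=center}]
\node[draw,circle,fill=gray!20,inner sep=2pt] (s) at (0,0) {$s_i$};
\node[box] (b) at (1.3,0) {$B_i$};
\node[box] (c) at (3.1,0) {conveyors\\of group $i$};
\node[box] (a) at (5,0) {$A_i$};
\node[box] (o) at (5,1) {$A_t$, $t\ne i$};
\node[box,double] (d) at (6.6,0) {drain};
\node[box] (p) at (3.1,-1.2) {return paths of group $i$};
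\draw[->] (s)--(b); \draw[->] (b)--(c);
\draw[->] (c)--(a); \draw[->] (c)--(o);
\draw[->] (a)--(d); \draw[->] (o)--(d);
\draw[->] (a)|-(p); \draw[->] (p)-|(b);
\end{tikzpicture}
\caption{The connections for one index $i$. The links $A_1,\dots,A_H$ and the drain serve all conveyor groups. The graph is undirected, and arrows show the direction of motion in Lemma~\ref{lem:family}.}
\label{fig:construction}
\end{figure}

A \emph{piece} is a link vertex, a conveyor, a return path, a source, or the drain. A \emph{pool} is a layer of a link, a group of conveyors, or a group of return paths, so it has $R$ pieces. Let $\Gamma$ be the group that permutes the pieces of every pool independently, respecting feeder numbers. Its elements are automorphisms of the instance.

\subsection{Integer Optimum}

\begin{lemma}\label{lem:opt}
$\OPT=\IP_H=Z$, where
\[
Z=(L+\Delta+1)\tfrac{H(H+1)}2+(\Delta+H)H.
\]
\end{lemma}

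\begin{proof}
In step $i$, shift along a path from $s_i$ through a strand of $B_i$, a feeder and its conveyor, one fixed strand of $A_1$, and $d_1,\dots,d_i$. This is an $H$-solution of cost $Z$.

Conversely, take a solution of any makespan with $\SoC\le Z$. We have $Z\le(L+2\Delta+2)H^2<\Lambda$. Hence each return path has, on each side of its middle vertex, a gate with $T_g=0$. Delete one such gate on each side, and let $X$ be the component containing the drain. No agent enters or leaves $X$, and $X$ contains no bay. Thus $X$ always has exactly $H$ empty vertices. At time $t$, no agent has reached $d_{t+1},\dots,d_H$, so at most $t$ empty vertices of $X$ lie outside the drain.

For each $i$, consider the following $\Delta+1+L$ sets $K_{i,\ell}$: the layers of $B_i$, the set of all feeders of group $i$, and, for each $j\le L$, the set of $j$th vertices of the conveyors of group $i$. Fix $\ell$, and let $W_i$ be the component of $s_i$ in $X-K_{i,\ell}$. The sets $W_i$ are disjoint and avoid the drain.

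Suppose that all of $K_{i,\ell}$ is settled by time $t$. Then the number of agents in $W_i$ is constant from time $t$ on. Since $s_i$ is empty at the end, $W_i$ has an empty vertex at time $t$. This can hold for at most $t$ indices $i$. Therefore
\[
\sum_{i=1}^H\ \max_{g\in K_{i,\ell}}T_g\ \ge\ 1+2+\dots+H.
\]

Next, let $K$ be the union of the $\ell$th layers of $A_1,\dots,A_H$, or a single vertex $d_j$ with $j<H$. The component of $d_H$ in $X-K$ consists of goals and is not full at time $H-1$. Hence some $g\in K$ has $T_g\ge H$. Also $T_{d_H}\ge H$. All the sets $K_{i,\ell}$, $K$, and $\{d_H\}$ are disjoint, so adding the bounds gives $\SoC\ge Z$.
\end{proof}

\subsection{A Family of Expensive Solutions}

Fix an integer $F$ with $1\le F\le Jm$. Declare \emph{active} the sources, the drain, $F$ conveyors of each group, $HF-1$ return paths of each group, and the vertices of $HF$ disjoint strands in each link. The number $a_P(F)$ of active pieces in a pool $P$ is thus $F$, $HF-1$, or $HF$. We regard $a_P$ as an affine function of a real variable.

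Use the active strands of $A_t$ to pair the $HF$ active conveyors bijectively with the drain and the active return paths of group $t$. Use those of $B_i$ to pair $s_i$ and the active return paths of group $i$ bijectively with the $HF$ feeders of the active conveyors of group $i$. The pairings are arbitrary. They define two kinds of routes.
\begin{itemize}
\item An \emph{outbound route of step $t$} begins at feeder $t$ of an active conveyor and follows the conveyor and its strand of $A_t$. It continues to $d_t$ or to the middle vertex of the paired return path.
\item An \emph{inbound route} begins at $s_i$ or at the middle vertex of an active return path of group $i$. It runs to and through its strand of $B_i$, and ends at the paired feeder.
\end{itemize}
In step $t$, shift along all outbound routes of step $t$. In step $H$, also shift along all inbound routes.

\begin{lemma}\label{lem:family}
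These moves form an $H$-solution. Its SoC is $c(F)$ for an affine function $c$ with
\[
0<c(1/H)\le(1+\varepsilon/2)HL,\qquad c(F)\le6LH^5F.
\]
\end{lemma}

\begin{proof}
For $t<H$, the routes of step $t$ are disjoint, and each is occupied except at its last vertex. The step empties feeder $t$ of every active conveyor and fills $d_t$ and the active bays of group $t$.

In step $H$, two routes meet only where one ends and the other begins. This happens at the feeders numbered $H$ and at the middle vertices of return group $H$. The routes therefore combine into disjoint paths and fully occupied cycles of length greater than two. Each path runs from a source or an active bay to $d_H$ or an empty feeder, and only its last vertex is empty. After the step, exactly the sources and bays are empty, so all goals are covered.

Inactive pieces cost nothing, and the drain costs $H^2$. The cost of any other active piece is determined by its pool. It is at most $H$ for a link vertex, exactly $H(L+H)$ for a conveyor, and at most $H(2\Lambda+1)$ for a return path. So $c$ is affine. At $F=1/H$, the numbers $a_P$ for these three kinds of pools are $1$, $1/H$, and $0$. Hence
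\[
0<c(1/H)\le HL+(2\Delta+2)H^2\le HL+4\Delta H^2,
\]
and $4\Delta H^2=\varepsilon HL/2$. Finally,
\[
c(F)\le HF\bigl(c(1/H)+H^2(2\Lambda+1)\bigr)\le6LH^5F.\qedhere
\]
\end{proof}

Let $\mathcal O_F$ be the $\Gamma$-orbit of this solution, and let $\E_F$ denote the average over $\mathcal O_F$.

\subsection{Locality of Low-Degree Polynomials}

For a set $I$ of pieces taken from the pools, let $\Gamma_I\le\Gamma$ be the subgroup fixing every member of $I$. We call these pieces \emph{marked}. Throughout this subsection, fix $I$ with $|I|\le2k$.

The \emph{skeleton} of a solution in $\mathcal O_F$ is the graph on its active pieces in which two pieces are adjacent if an agent passes between them. Pieces are colored by their pools, and each source and the drain has its own color. An edge entering a feeder is labeled by the number of that feeder. All maps below preserve colors and labels.

Divide each link into $2k+1$ blocks of $2k$ consecutive layers. In each link, choose a block with no marked piece. The skeleton edges between its two central layers are the \emph{cut edges}. The choice of blocks depends only on $I$.

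Deleting the cut edges splits the skeleton into \emph{spiders}. Each consists of a conveyor, a return path, a source, or the drain, with partial strands as legs. The \emph{kind} of a spider is the color of this central piece. A conveyor of group $i$ has one leg in each $A_t$ and $H$ differently labeled legs in $B_i$. A return path of group $t$ has one leg in $A_t$ and one in $B_t$. The source $s_i$ has one leg in $B_i$, and the drain has one in each $A_t$.

Two spiders of the same kind are thus isomorphic in exactly one way, whatever $F$ is. We may therefore speak of the \emph{position} of a piece in its spider. The number of spiders of kind $\kappa$ is
\[
n_\kappa(F)=\begin{cases}
F&\text{for a conveyor group,}\\
HF-1&\text{for a return group,}\\
1&\text{for a source or the drain.}
\end{cases}
\]

The \emph{status} $\sigma$ of a solution records which marked pieces are inactive and partitions the others by the spider containing them. For each part, it also records the kind of the spider and the positions of the members. Let $j_\kappa$ be the number of parts of kind $\kappa$, and let $i_P$ be the number of inactive marked pieces in pool $P$. Write $(z)_j=z(z-1)\cdots(z-j+1)$.

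\begin{lemma}\label{lem:prob}
The fraction of $\mathcal O_F$ with status $\sigma$ is
\begin{equation}\label{eq:rho}
\rho_\sigma(F)=C\prod_\kappa\bigl(n_\kappa(F)\bigr)_{j_\kappa}\prod_P\bigl(R-a_P(F)\bigr)_{i_P},
\end{equation}
where $C>0$ does not depend on $F$. This is a polynomial of degree at most $2k$.
\end{lemma}

\begin{proof}
Applying a random element of $\Gamma$ to a fixed solution is equivalent to placing the marks on random distinct pieces of their pools. Let $1/C$ be the number of such placements. A placement with status $\sigma$ is specified by distinct spiders for the parts and distinct inactive pieces for the inactive marks. This gives~\eqref{eq:rho}, whose degree is at most $|I|$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $p$ be a $\Gamma_I$-invariant polynomial of degree at most $k$. For every status $\sigma$ there is a univariate polynomial $f_\sigma$ of degree at most $k$ such that, for all $F$, every solution in $\mathcal O_F$ with status $\sigma$ has $p=f_\sigma(F)$.
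\end{lemma}

\begin{proof}
On the orbits $\mathcal O_F$, a variable internal to one piece is determined by whether that piece is active. A variable between two pieces is either zero or the indicator of a labeled skeleton edge. These descriptions do not depend on $F$. So $p$ is a fixed linear combination of indicators that the skeleton contains a graph $Q$ on pieces, where $Q$ has at most $k$ edges and at most $k$ components.

Average this expression over $\Gamma_I$, which leaves $p$ unchanged. The indicator of $Q$ becomes a constant multiple of the number of injective homomorphisms from $Q$ to the skeleton that fix the marked pieces and send no other piece to a marked one. Apply inclusion--exclusion to the forbidden coincidences. Then $p$ becomes a fixed linear combination of counts of homomorphisms that are only required to fix the marked pieces. The graphs being mapped are quotients of the graphs $Q$, so they still have at most $k$ edges and $k$ components.

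Each count is a product over components. It suffices to show that, given $\sigma$, the count of one component is an affine function of $F$.

Suppose first that the component contains a marked piece. Reaching and crossing a cut edge from a marked piece takes at least $k+1$ edges. The image therefore lies in the spider of that piece, and the count is determined by $\sigma$. In particular, it is zero if a marked piece of the component is inactive or lies in another spider.

Otherwise, choose a root in the component and sum over its image $v$. Every homomorphism stays in the spider of $v$ with each leg extended $k$ layers past the cut. The extensions are disjoint paths inside the chosen blocks, so the extended spider depends only on its kind. The number of homomorphisms thus depends only on that kind and on the position of $v$. The total is $\sum_\kappa b_\kappa n_\kappa(F)$ with constants $b_\kappa$, which is affine in $F$.
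\end{proof}

For $p$ as in Lemma~\ref{lem:local}, we obtain
\begin{equation}\label{eq:square}
\E_F[p^2]=\sum_\sigma\rho_\sigma(F)f_\sigma(F)^2\qquad(1\le F\le Jm).
\end{equation}
The right-hand side is a polynomial in $F$ of degree at most $4k$.

\subsection{Correctness}

Let $\ell_1,\dots,\ell_{4k+1}$ be the Lagrange basis polynomials for the nodes $1,\dots,4k+1$, and let $\mathcal N=\{m,2m,\dots,Jm\}$. Define
\begin{equation}\label{eq:pe}
\PE=\frac1w\Bigl(\sum_{F=1}^{4k+1}\ell_F(1/H)\,\E_F+\sum_{F\in\mathcal N}\frac{32}{F^2}\,\E_F\Bigr),
\end{equation}
where $w=1+\sum_{F\in\mathcal N}32/F^2$, so that $\PE[1]=1$. The first sum extrapolates the family to $F=1/H$. There, some statuses have negative weight. The second sum compensates for them. It is cheap because these statuses gain weight at least quadratically in $F$, while the cost grows only linearly.

\begin{lemma}\label{lem:dominate}
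If $\rho_\sigma(1/H)<0$, then $\rho_\sigma(F)\ge\frac{F^2}{8}\,|\rho_\sigma(1/H)|$ for every $F\in\mathcal N$.
\end{lemma}

\begin{proof}
Since $\rho_\sigma(1/H)\ne0$, we have $j_\kappa=0$ for return groups and $j_\kappa\le1$ for the sources and the drain. The corresponding factors of~\eqref{eq:rho} are identically $1$. The pool factors are positive at $1/H$. The negative sign must therefore come from a conveyor group with $j_\kappa\ge2$.

For every conveyor group, $|(1/H)_j|\le j!$ and $(F)_j=j!\binom Fj$, where $j=j_\kappa\le2k\le F/2$. The binomial coefficient is at least $1$, and it is at least $\binom F2\ge F^2/4$ when $j\ge2$.

The pool factors consist of at most $2k$ linear terms. Each is at most $R$ at $1/H$ and at least $R-HF-2k\ge(1-\frac1{4k})R$ at $F$. Together they lose a factor of at most $2$.
\end{proof}

The next estimate is classical; see~\cite{RivlinCheney}.

\begin{lemma}\label{lem:markov}
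Every real polynomial $f$ of degree at most $k$ satisfies $f(1/H)^2\le4\sum_{F\in\mathcal N}f(F)^2$.
\end{lemma}

\begin{proof}
Let $\mu$ be the maximum of $|f|$ on $[0,Jm]$. Markov's inequality for polynomials gives $|f'|\le2k^2\mu/(Jm)=\mu/(2m)$ on this interval. A maximizer lies within distance $m$ of some $F\in\mathcal N$. For this $F$, we get $|f(F)|\ge\mu/2\ge|f(1/H)|/2$.
\end{proof}

\begin{lemma}\label{lem:psd}
$\PE[p^2]\ge0$ for every $p$ of degree at most $k$.
\end{lemma}

\begin{proof}
Write the form $(p,q)\mapsto\PE[pq]$ as a symmetric matrix in the monomial basis. The group $\Gamma$ permutes this basis and commutes with the matrix. Suppose that the matrix has a negative eigenvalue. The orthogonal projection onto its eigenspace commutes with $\Gamma$, and it maps some monomial to a nonzero polynomial $p$. That monomial involves a set $I$ of at most $2k$ pieces from the pools. Hence $p$ is $\Gamma_I$-invariant and $\PE[p^2]<0$.

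By~\eqref{eq:square} and Lagrange interpolation, $w\,\PE[p^2]$ is the sum over $\sigma$ of
\[
\rho_\sigma(1/H)f_\sigma(1/H)^2+\sum_{F\in\mathcal N}\frac{32}{F^2}\rho_\sigma(F)f_\sigma(F)^2.
\]
If $\rho_\sigma(1/H)\ge0$, every term is nonnegative. Otherwise, Lemma~\ref{lem:dominate} bounds the expression below by
\[
|\rho_\sigma(1/H)|\Bigl(4\sum_{F\in\mathcal N}f_\sigma(F)^2-f_\sigma(1/H)^2\Bigr),
\]
which is nonnegative by Lemma~\ref{lem:markov}. This contradicts $\PE[p^2]<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The functional $\PE$ is a linear combination of evaluations at $H$-solutions, so it respects $z^2=z$. Lemma~\ref{lem:psd} gives~\eqref{eq:psd}.

On $H$-solutions, the slack $h$ of every constraint is $0$ or $1$. For~\eqref{eq:settle2}, this holds because the slack equals $(1-x_{gg}^t)(1-y_g^{t+1})$, and the other cases are immediate. Hence $\PE[hp^2]=\PE[(hp)^2]\ge0$ whenever $\deg p\le r$, which is~\eqref{eq:loc}.

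By Lemma~\ref{lem:family} and $w\ge1$,
\begin{align*}
\LAS_H^r&\le c(1/H)+\sum_{F\in\mathcal N}\frac{32\,c(F)}{F^2}\\
&\le\Bigl(1+\frac\varepsilon2\Bigr)HL+\frac{192LH^5J}{m}=(1+\varepsilon)HL.
\end{align*}
For $H'>H$, extend every solution by waiting. The new variables are then constants, so the same bound holds. Lemma~\ref{lem:opt} gives $\IP_H=\OPT\ge LH(H+1)/2$, and the theorem follows.
\end{proof}

\section{NP-Hardness of Approximation with Reservations}

Theorem~\ref{thm:main} concerns one formulation. With reservations, the same factor limits every polynomial-time algorithm, and Theorem~\ref{thm:upper} attains it.

\begin{theorem}\label{thm:hard}
Fix $H\ge2$ and $\varepsilon>0$. For AMAPF with reservations, it is NP-hard to approximate the minimum SoC of an $H$-solution within $(H+1)/2-\varepsilon$.
\end{theorem}

We reduce from Label Cover. An instance is a bipartite multigraph in which each edge has a nonempty set of accepted pairs from $\Sigma\times\Sigma$. For every $\delta\in(0,1)$, there is a finite alphabet $\Sigma$ for which the following two cases are NP-hard to distinguish~\cite{ALMSS,Raz}. Either some labeling of the vertices satisfies every edge, or no labeling satisfies more than a $\delta$ fraction of the edges.

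\subsection{Reduction}

A \emph{test} $e$ is a tuple of edges $e_{ab}$, one for each pair $1\le a<b\le H$. Let $M$ be the number of tests. The \emph{question} $q_t(e)$ lists the right endpoints of the edges $e_{at}$ with $a<t$, followed by the left endpoints of the edges $e_{tb}$ with $b>t$. A \emph{response} $\omega$ to $e$ picks an accepted pair for each $e_{ab}$. It induces labels $\omega_t\in\Sigma^{H-1}$ on $q_t(e)$.

\paragraph{Lanes}
For each test $e$ and response $\omega$, create a path of $L$ gates, called the \emph{lane} $(e,\omega)$. We choose $L$ below.

\paragraph{Networks}
For each step $t$ and each question $q$ occurring in that step, list the tests $e^1,\dots,e^d$ with $q_t(e^j)=q$. Create an \emph{entry}, an \emph{exit}, and inner vertices $c_1^\alpha,\dots,c_{d-1}^\alpha$ for each $\alpha\in\Sigma^{H-1}$. All of these are \emph{relays of step $t$}. Let $c_0^\alpha$ denote the entry and $c_d^\alpha$ the exit. Attach each lane $(e^j,\omega)$ between $c_{j-1}^\alpha$ and $c_j^\alpha$, where $\alpha=\omega_t$.

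These relays and lanes form the \emph{network} of $(t,q)$. Networks of the same step are disjoint. A simple path from entry to exit in a network selects one \emph{answer} $\alpha$, and for every $j$ it traverses a lane $(e^j,\omega)$ with $\omega_t=\alpha$.

\paragraph{Reservations}
Lane vertices are \emph{open} at all times. Among the relays of step $t$, entries are open only at time $t-1$, exits only at time $t$, and inner relays at exactly these two times. If $t>1$, each such relay open at time $t-1$ receives a private leaf, open at times $0,\dots,t-2$. If $t<H$, each one open at time $t$ receives another private leaf, open at times $t+1,\dots,H$.

Let $S$ and $D$ be the vertices open at times $0$ and $H$. At all intermediate times, reserve every vertex that is not open. The number of open vertices is the same at all times. Hence every $H$-solution occupies exactly the open vertices.

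The number $N_0$ of goals outside the lanes does not depend on $L$. Set $L=\lceil N_0/\delta\rceil$. For fixed $H$ and $\delta$, the construction has polynomial size.

\subsection{Correctness}

\begin{lemma}\label{lem:yes}
If some labeling satisfies every edge, there is an $H$-solution with $\SoC\le(1+\delta)HLM$.
\end{lemma}

\begin{proof}
The labeling gives a response to every test and an answer to every question. In each network, the corresponding lanes form a path from entry to exit. Shift along these paths in the step of their network. Agents move from the leaves to the relays in the preceding step and from the relays to the leaves in the following step. All other agents wait. Only one lane per test ever moves, so $\SoC\le H(LM+N_0)\le(1+\delta)HLM$.
\end{proof}

\begin{lemma}\label{lem:no}
If no labeling satisfies more than a $\delta$ fraction of the edges, every $H$-solution has
\[
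\SoC\ge(1-H^2\delta)\,LM\,\tfrac{H(H+1)}2.
\]
\end{lemma}

\begin{proof}
In step $t$, the agent on the entry of a network $(t,q)$ must leave. Follow it to its next vertex, follow the agent it displaces, and continue until a previously empty vertex is reached. No vertex repeats, since each vertex is entered at most once and the entry is closed at time $t$.

This path stays in the network. Indeed, the leaves of its relays are closed at time $t$. The only relays of other steps that are open at time $t$ belong to step $t+1$, and they are taken by the agents that must vacate their leaves. The path therefore ends at the exit, the only vertex of the network that is empty at time $t-1$. It defines an answer $\alpha_t(q)$. For every test $e$, we thus obtain a lane $(e,\omega)$ with $\omega_t=\alpha_t(q_t(e))$ whose gates all have $T_g\ge t$.

Fix $a<b$. If $e$ obtains the same lane in steps $a$ and $b$, then $\alpha_a(q_a(e))$ and $\alpha_b(q_b(e))$ give an accepted pair of labels to $e_{ab}$. Fix all other edges of $e$. Then $q_a(e)$ depends only on the left endpoint of $e_{ab}$, and $q_b(e)$ only on its right endpoint. The two answers hence define a labeling, so the lanes coincide for at most a $\delta$ fraction of the choices of $e_{ab}$.

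By a union bound, at least $(1-H^2\delta)M$ tests obtain $H$ distinct lanes. Each of these tests contributes at least $L(1+\dots+H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
A maximum flow detects whether the constructed instance has no $H$-solution, in which case the Label Cover instance is not satisfiable. Otherwise, Lemmas~\ref{lem:yes} and~\ref{lem:no} separate the two cases by the factor $\frac{H+1}2\cdot\frac{1-H^2\delta}{1+\delta}$. This exceeds $(H+1)/2-\varepsilon$ for small $\delta$.
\end{proof}

\section{Discussion and Conclusion}

At horizon $2$, the gap $7/6$ of~\cite{Ma} can be raised arbitrarily close to $3/2$ and no further. In general the worst-case gap is $(H+1)/2$, and no fixed Lasserre level certifies a better factor than a single minimum-cost flow already achieves. With reservations and a fixed makespan bound, that flow is an optimal approximation algorithm unless $\mathrm P=\mathrm{NP}$.

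The two lower bounds have different scopes. Theorem~\ref{thm:main} is unconditional and applies to standard AMAPF, but it is a statement about IP-SoC. Its instances are easy to solve, and a formulation with other variables or constraints may handle them well. They also have large degree and few empty vertices, and the proof relies on rotations being allowed. Theorem~\ref{thm:hard} applies to all algorithms but needs reservations, and we do not claim its threshold without them. We leave open whether the hierarchy lower bound extends to grids, and whether it holds for a number of levels linear in $N$.

\end{document}
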